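# No Architecture Beats the Linear Model for Mean-Field Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference is known to fail in wide, fully-connected Bayesian neural networks. The same Gaussian process prior can be parametrized in many other ways, however, and one might hope that some other architecture suits the mean-field family better. We determine how well the best one can do. For high-dimensional Gaussian inputs and any prior with a Lipschitz feature map, we compute, to leading order in the number of observations, the smallest divergence to the posterior attainable over *all measurable parametrizations* of the prior. The optimum is attained by the linear model in the eigenbasis of the kernel. Its value is the difference between two log-determinants, one for the population spectrum of the kernel and one for the empirical spectrum. For neural network kernels this difference is a constant per observation, and every architecture keeps too much predictive variance at its own training inputs. These conclusions follow from a non-asymptotic inequality that does not depend on the likelihood or the training objective. A counterexample shows that its range of validity is essentially sharp.

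## 1 INTRODUCTION

A Bayesian neural network (BNN) specifies a prior over functions by passing independent Gaussian weights through an architecture. For many architectures, this prior tends to a Gaussian process (GP) as the width grows (Neal, 1996; Matthews et al., 2018). Exact inference depends only on the prior over functions. Mean-field variational inference (MFVI), which fits an independent Gaussian to each weight, also depends on how that prior is parametrized.

Coker et al. (2022) showed how much this can matter. In wide, fully-connected regression networks with odd activations, the optimal mean-field posterior reverts to the prior. Their proof uses the structure of the network, and the conclusion can fail for non-odd activations. They asked whether a change of activation resolves the problem, and whether MFVI should be given up for BNNs.

Answering the second question requires a statement about every architecture. One could add skip connections, tie weights, break symmetries, or generate the weights with a hypernetwork. A sufficiently elaborate architecture might let independent weights encode the correlations that the posterior needs.

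In this paper, we solve the optimization problem over architectures. We fix a GP prior and allow any measurable map from Gaussian weights to functions that produces it. Given $N$ observations in high dimension, we prove that no such map improves on the linear model in the kernel eigenbasis by more than $o(N)$ nats of evidence lower bound (ELBO). The reason is that a mean-field posterior can reduce its variance at the training inputs no more cheaply than it can reduce it over the whole input distribution. Thus a change of architecture can repair the predictive mean, which the linear model gets exactly right, but cannot repair the predictive variance.

## 2 RELATED WORK

**Wide limits of BNNs.** Convergence of the prior to the neural network Gaussian process (NNGP) is due to Neal (1996), Lee et al. (2018) and Matthews et al. (2018). Hron et al. (2020) treat the exact posterior. We use only the convergence of the prior and a second-moment bound.

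**Limitations of MFVI in BNNs.** Foong et al. (2020) prove that shallow mean-field ReLU networks cannot express in-between uncertainty, whereas deeper ones can represent any mean and variance. Farquhar et al. (2020) argue that depth can replace posterior correlations, and Kurle et al. (2022) trace underfitting to invariances of the parametrization. Our starting point is Coker et al. (2022), from whom we take the strategy of combining an upper bound on the divergence to the prior with a limit on what that divergence can achieve. Zhang and Randrianarisoa (2026) find the temperatures at which a shallow linear network escapes the prior. These works concern particular classes of networks.

**MFVI in linear models.** For conjugate linear regression, Odgers et al. (2026) show that MFVI overestimates the average predictive variance at the training inputs. They also give a high-dimensional example in which this variance stays at its prior value. Margossian et al. (2024) prove trade-offs for factorized approximations to a Gaussian in fixed coordinates. The need for a correction to the mean-field free energy in high-dimensional regression is also well known (e.g., Qiu and Sen, 2023). The performance of the linear model is therefore classical. Our contribution is the matching bound for all nonlinear parametrizations.

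**Proof techniques.** We introduce a variable that makes the weights and the data conditionally independent while revealing little about either. This is inspired by common information (Wyner, 1975) and by lower bounds for the Gap-Hamming problem (Chakrabarti and Regev, 2012; Sherstov, 2012; Hadar et al., 2019). Kunze et al. (2019) also view MFVI as a noisy channel. We further use the Ornstein–Uhlenbeck solution of Stein's equation (see Nourdin and Peccati, 2012) and the sampling inequality of Rudelson (1999).

## 3 BACKGROUND

**Architectures.** Let $P=\mathcal N(0,I)$ be the prior on finitely or countably many weights $\theta$. An *architecture* for a kernel $k$ on $\mathbb R^D$ is a measurable map $(\theta,x)\mapsto f_\theta(x)$ such that $f\sim\mathrm{GP}(0,k)$ under $P$. It may depend on everything except the observed sample. Networks that become GPs only in the wide limit are covered by Proposition 4.

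**Kernels.** Write $\gamma=\mathcal N(0,I_D)$. We assume throughout that
$$\int k(x,x)\,d\gamma(x)\le1,\qquad \mathbb E_P\big(f(x)-f(x')\big)^2\le\frac{|x-x'|^2}{D}.\tag{1}$$
After multiplication by a constant independent of $D$, this holds for the NNGP of any fully-connected network with a Lipschitz activation. No symmetry of $k$ is required.

Let $H$ be the closed span of the variables $f(x)$ in $L^2(P)$, and write $\Phi(x)$ for $f(x)$ regarded as an element of $H$. The operator $\Lambda=\int\Phi\Phi^\top d\gamma$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the Mercer eigenvalues of $k$. The *linear model* is the architecture $f_\theta(x)=\sum_j\theta_j\langle e_j,\Phi(x)\rangle$. Define
$$\mathcal F(\beta)=\frac12\sum_j\log(1+\beta\lambda_j).$$

**Variational inference.** A *mean-field distribution* is a product $Q=\prod_j\mathcal N(\mu_j,s_j^2)$ for which
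$$\mathrm{KL}(Q,P)=\frac12\sum_j\big(\mu_j^2+r(s_j^2)\big)<\infty,\qquad r(a)=a-1-\log a.$$
Its predictive mean is $\mathbb E_Qf(x)=\langle m_Q,\Phi(x)\rangle$ for some $m_Q\in H$ with $|m_Q|^2\le2\,\mathrm{KL}(Q,P)$ (Appendix B). The ELBO is the expected log likelihood minus $\mathrm{KL}(Q,P)$. It falls short of the log marginal likelihood by $\mathrm{KL}(Q,\Pi)$, where $\Pi$ is the exact posterior.

## 4 THE LINEAR MODEL IS THE BEST ARCHITECTURE

We first state the result for regression, then the inequality behind it, and then its consequences for neural network kernels.

### 4.1 Gaussian Likelihood

Let $x_1,\dots,x_N$ be independent draws from $\gamma$, with kernel matrix $k_X$. The labels may depend on the inputs in any way, subject to $\frac1N\sum_i\mathbb Ey_i^2\le B$. The likelihood is Gaussian with variance $\sigma^2$. Put
$$\mathcal G=\frac12\sum_j\log\Big(1+\frac{N\lambda_j}{\sigma^2}\Big)-\frac12\,\mathbb E\log\det\Big(I+\frac{k_X}{\sigma^2}\Big).$$

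**Theorem 1** (*Optimal architecture*). In the linear model, there is a data-dependent mean-field $Q$ with the exact posterior mean and $\mathbb E\,\mathrm{KL}(Q,\Pi)=\mathcal G$. In every architecture, every data-dependent mean-field $Q$ satisfies
$$\mathbb E\,\mathrm{KL}(Q,\Pi)\ \ge\ \mathcal G-C_{\sigma,B}\,N\left[\frac1{\sqrt N}+\log(2N)\Big(\frac{\log(2ND)}{D}\Big)^{1/60}\right].$$
In particular, if $N,D\to\infty$ with $\log N\le D^{1/62}$, then the infimum of $\mathbb E\,\mathrm{KL}(Q,\Pi)$ over all architectures and all mean-field distributions is $\mathcal G+o(N)$.

In other words, the best ELBO is the GP log marginal likelihood with the eigenvalues of $k_X$ replaced by $N\lambda_j$ in the log-determinant.

### 4.2 General Likelihoods and Objectives

Let $x_1,\dots,x_n$ be independent draws from $\gamma$. Let $Q$ be a random mean-field distribution that depends arbitrarily on them and on any other randomness. For $\eta\in[0,1)$, take fresh independent $z_i\sim\gamma$ and define
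$$x_i^\eta=\sqrt{1-\eta^2}\,x_i+\eta z_i,\qquad \mathcal V_\eta=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{Var}_Qf(x_i^\eta).$$
Thus $\mathcal V_0$ is the average variance at the points $x_i$, and $\mathcal V_\eta$ is the average variance near them.

**Theorem 2** (*The cost of reducing the variance*). There is a universal constant $C$ such that the following holds in every architecture. Suppose that $K\ge1$, $\mathbb E\,\mathrm{KL}(Q,P)\le K$ and $0<\beta\le K$. Set $\delta=K\log(2nD)/(nD)$. Then
$$\frac\beta2\mathcal V_\eta+\mathbb E\Big[\mathrm{KL}(Q,P)-\frac12|m_Q|^2\Big]\ \ge\ \mathcal F(\beta)-C\big(\sqrt K+\kappa_\eta\,\delta^{1/60}K\big),\tag{2}$$
where $\kappa_\eta=\eta^{-2}$ for $\eta>0$ and $\kappa_0=1+\sqrt{K/n}\,\log(2n)$.

In the linear model, the variances $s_j^2=(1+\beta\lambda_j)^{-1}$ make the left side of (2) equal to $\mathcal F(\beta)$. These variances do not depend on the inputs. Knowing the inputs therefore brings no leading-order gain whenever the error term is small.

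The likelihood enters only through $K$. For Gaussian, Student's $t$ and logistic likelihoods, $\mathrm{ELBO}(Q)\ge\mathrm{ELBO}(P)$ gives $\mathbb E\,\mathrm{KL}(Q,P)=O(N)$ (Coker et al., 2022, Appendix F).

### 4.3 Influence of Dimension and Number of Observations

For the linear kernel $\langle x,x'\rangle/D$, with $N/D$ tending to a positive constant, the Marchenko–Pastur law and Jensen's inequality show that $\mathcal G/N$ has a positive limit. By Theorem 1, no reparametrization recovers any fraction of this familiar mean-field gap.

Now let $k$ be the NNGP kernel of a fully-connected network of fixed depth with a Lipschitz, non-affine activation, scaled to satisfy (1). On the sphere of radius $\sqrt D$,
$$k(x,x')=\sum_{q\ge0}a_q\big(\langle x,x'\rangle/D\big)^q,$$
where the $a_q\ge0$ do not depend on $D$ (Daniely et al., 2016). Infinitely many are positive, because the activation is not a polynomial. Hence $\tau_b=\sum_{q>b}a_q$ is positive for every $b$.

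**Corollary 3** (*Neural network kernels*). Let $D\to\infty$, with any architecture for this kernel at each $D$.

1. If $n=\lceil D^\alpha\rceil$ with $\alpha\ge0$, and $\mathbb E\,\mathrm{KL}(Q,P)=O(D^b)$ with $0\le b<\alpha+1$, then $\liminf\mathcal V_\eta\ge\tau_b$ for every fixed $\eta\in(0,1)$.
2. In the setting of Theorem 1, let $N=\lceil D^\alpha\rceil$ with $\alpha>0$ not an integer. If $\mathrm{ELBO}(Q)\ge\mathrm{ELBO}(P)$, then $\liminf\mathcal V_0\ge\tau_\alpha$. The corresponding variance of the exact posterior is at most $\sigma^2\tau_\alpha/(\sigma^2+\tau_\alpha)+o(1)$. Moreover,
$$\liminf\frac{\mathcal G}{N}\ge\frac12\Big[\frac{\tau_\alpha}{\sigma^2}-\log\Big(1+\frac{\tau_\alpha}{\sigma^2}\Big)\Big]>0.$$

Part 1 also applies at test time. Suppose the data form $n$ clusters, each containing $\lceil D^c\rceil$ independent $\eta$-perturbations of its centre $x_i$, where $0<c<1$. Then $x_i^\eta$ is a new input from the data distribution. Its exact posterior variance is on average at most $2\eta^2+\sigma^2D^{-c}$, which bounds the mean squared error of averaging the labels in its cluster. The optimal mean-field variance is asymptotically at least $\tau_{\alpha+c}$, however small $\eta$ is.

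These bounds pass to the limit of infinite width.

**Proposition 4** (*Wide networks*). Fix $D$ and the law of the data. Let $f^M$ be networks with prior $P$ whose finite-dimensional prior distributions converge to $\mathrm{GP}(0,k)$, and suppose $\sup_M\mathbb E_Pf^M(x)^2=O(1+|x|^2)$. For any mean-field $Q_M$, the lower bound in Theorem 1 holds for $\liminf_M\mathbb E\,\mathrm{KL}(Q_M,\Pi_M)$. If $\mathbb E\,\mathrm{KL}(Q_M,P)\le K$, then $\liminf_M\mathcal V_\eta$ is at least the infimum of $\mathcal V_\eta$ over architectures for $k$ under the same budget.

### 4.4 Proof Sketch

**Step 1: Separating the weights from the data.** We sample from $Q$ in two stages, $Q\to U\to\theta$, where the second stage does not depend on $Q$. The variable $U$ carries $o(D)$ nats about a typical $x_i$. It also carries only a small fraction of the information that $\theta$ carries about any other variable. This is the only step that uses the mean-field assumption.

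**Step 2: A Cramér–Rao bound.** The predictive variance is at least the expected conditional variance given $U$, which is a quadratic form in $\Phi(x)$. We bound this form from below by integrating by parts in $x$. The resulting terms involve gradients in $x$, which are spread over $D$ directions. With $o(D)$ nats, $U$ can affect only a vanishing fraction of those directions.

**Step 3: Passing to the population.** Each input contributes a term of size $1/D$ in each direction, so the gradient terms behave like averages over $nD$ samples. When $K\ll nD$, we can replace them by their expectations. A convexity inequality then gives $\mathcal F(\beta)$.

## 5 LARGE KL BUDGETS

Theorem 2 is informative when $K$ is small compared with $nD$. Beyond this scale, an architecture can store the inputs in its weights.

**Theorem 5** (*Counterexample*). For every $k$, $n$ and $\varepsilon\in(0,1)$, there are an architecture and a mean-field $Q$ with $\mathbb E\,\mathrm{KL}(Q,P)\le nD/\varepsilon$ and $\mathcal V_\eta\le2\varepsilon+2\eta^2$.

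*Proof.* Enlarge $H$ to infinite dimension if necessary. Take weights $w_1,\dots,w_n\in\mathbb R^D$ and $\omega_1,\omega_2,\ldots\in\mathbb R$. By Gram–Schmidt, choose an orthonormal basis $(e_j(w))$, measurable in $w$, whose first $n$ vectors span a space containing every $\Phi(\sqrt\varepsilon\,w_i)$. Let
$$f(x)=\sum_j\omega_j\langle e_j(w),\Phi(x)\rangle.$$
Under $P$, this is $\mathrm{GP}(0,k)$ conditionally on $w$, and hence unconditionally.

Under $Q$, let $w_i\sim\mathcal N(x_i/\sqrt\varepsilon,I)$ and $\omega_j\sim\mathcal N(0,\varepsilon)$ for $i,j\le n$, leaving the other weights at the prior. The expected divergence is $nD/(2\varepsilon)+nr(\varepsilon)/2\le nD/\varepsilon$. By (1),
$$\mathrm{Var}_Qf(x)\le\varepsilon k(x,x)+|x-x_i|^2/D+\varepsilon.$$
Finally, $\mathbb E|x_i^\eta-x_i|^2\le2\eta^2D$. ∎

For small $\eta$, the first part of Corollary 3 therefore fails when $b>\alpha+1$.

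## 6 DISCUSSION

**Can a Better Architecture Rescue MFVI?** Not in the regime considered here. Reversion of the mean to the prior is a defect of particular architectures, and the linear model does not have it. The excess variance, and the gap $\mathcal G$, belong to the mean-field family itself. Escaping them requires a change such as correlated weights, a parametrization fitted to the sample, or a non-Gaussian prior over functions.

**Does Tempering Help?** Multiplying the KL term by $T$ raises the budget to $O(N/T)$. For $T=D^{-c}$ with $0<c<1$, Corollary 3 still leaves variance $\tau_{\alpha+c}$ near the data. For non-integer $\alpha+c$, the linear model reaches this level without using the inputs, by shrinking the leading eigendirections.

**What Are the Limitations?** The exponent $1/60$ makes the bounds asymptotic in practice, and Proposition 4 sends the width to infinity first. The inputs are Gaussian, although Lipschitz images of Gaussians are covered by composing the kernel with the map.

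## 7 OPEN PROBLEMS

For budgets approaching $nD$, our bound applies near the training inputs but not exactly at them.

**Conjecture 6.** The first part of Corollary 3 also holds for $\eta=0$.

A quantitative form of Proposition 4 would show where finite networks can begin to outperform the linear model.

**Open Problem 7.** How wide must a network be, as a function of $N$ and $D$, for the lower bound in Theorem 1 to hold?

## References

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*

Coker, B., Bruinsma, W. P., Burt, D. R., Pan, W. and Doshi-Velez, F. (2022). Wide mean-field Bayesian neural networks ignore the data. *AISTATS*.

Daniely, A., Frostig, R. and Singer, Y. (2016). Toward deeper understanding of neural networks. *NeurIPS*.

Farquhar, S., Smith, L. and Gal, Y. (2020). Liberty or depth. *NeurIPS*.

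Foong, A. Y. K., Burt, D. R., Li, Y. and Turner, R. E. (2020). On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.*

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Hron, J., Bahri, Y., Novak, R., Pennington, J. and Sohl-Dickstein, J. (2020). Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541.

Kunze, J., Kirsch, L., Ritter, H. and Barber, D. (2019). Gaussian mean field regularizes by limiting learned information. arXiv:1902.04340.

Kurle, R., Herbrich, R., Januschowski, T., Wang, Y. and Gasthaus, J. (2022). On the detrimental effect of invariances in the likelihood for variational inference. *NeurIPS*.

Lee, J. et al. (2018). Deep neural networks as Gaussian processes. *ICLR*.

Margossian, C. C., Pillaud-Vivien, L. and Saul, L. K. (2024). Variational inference for uncertainty quantification: an analysis of trade-offs. arXiv:2403.13748.

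Matthews, A. G. de G. et al. (2018). Gaussian process behaviour in wide deep neural networks. *ICLR*.

Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Odgers, J., Riegler, B., Swaroop, S. and Fortuin, V. (2026). Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745.

Qiu, J. and Sen, S. (2023). The TAP free energy for high-dimensional linear regression. *Ann. Appl. Probab.*

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.*

Sherstov, A. A. (2012). The communication complexity of Gap Hamming Distance. *Theory of Computing*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.

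Zhang, I. and Randrianarisoa, T. (2026). The impact of likelihood tempering on the limiting predictive moments of variational Bayesian linear neural networks. arXiv:2610.09132.

---

## A Map of the Appendix

Appendix B collects standard inequalities. Appendices C and D carry out Steps 1 and 2 of the sketch, and Appendix E completes the proof of Theorem 2. Appendix F deduces Theorem 1 and Corollary 3. Appendix G proves Proposition 4.

The letter $C$ denotes a universal constant that may change from line to line. For operators, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For a subspace $F$, we write $\mathsf P_F$ for the orthogonal projection, $\xi_F=\mathsf P_F\xi$, and $\Gamma_F$ for the compression of $\Gamma$ to $F$. Mutual information is $I(\cdot\,;\cdot)$, and $\operatorname{avg}$ means $\frac1n\sum_{i=1}^n$.

## B Preliminary Bounds

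We use $r(a^2)\ge(a-1)^2$ and $a\le2+2r(a)$ for $a>0$, and $r(a)\ge(1-a)^2/2$ for $a\le1$.

Since Gaussians maximize entropy at a given covariance, a law $\nu$ with mean $m$ and covariance $\Gamma$ satisfies
$$2\,\mathrm{KL}(\nu,\mathcal N(0,I))\ge|m|^2+\operatorname{tr}r(\Gamma).\tag{3}$$
Suppose $\xi(\theta)\in\mathbb R^j$ is standard Gaussian under $P$. By (3) and data processing,
$$|\mathbb E_Q\xi|^2\le2\,\mathrm{KL}(Q,P),\qquad\mathbb E_Q|\xi|^2\le2j+4\,\mathrm{KL}(Q,P).\tag{4}$$
The first bound gives the existence of $m_Q$ and the stated bound on its norm.

For a positive definite block matrix, put $R=\Gamma_{21}\Gamma_{11}^{-1/2}$. The block determinant formula gives
$$\operatorname{tr}r(\Gamma)=\operatorname{tr}r(\Gamma_{11})+\|R\|_{\mathrm F}^2+\operatorname{tr}r(\Gamma_{22}-RR^\top).\tag{5}$$
Hence $\operatorname{tr}r$ does not increase under compression or under taking a Schur complement. If $\Gamma=LL^\top$ is a Cholesky factorization, then
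$$\operatorname{tr}r(\Gamma)=\sum_{i>j}L_{ij}^2+\sum_ir(L_{ii}^2)\ge\|L-I\|_{\mathrm F}^2.\tag{6}$$

Suppose $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $\sum_{i\le j}c_i\le a+bj$ for every $j$. Summation by parts gives
$$\sum_j\alpha_jc_j\le a\alpha_1+b\sum_j\alpha_j.\tag{7}$$

**Lemma 8** (after Rudelson, 1999). If $X_1,\dots,X_n$ are i.i.d. positive semidefinite matrices of rank at most $p$, then
$$\mathbb E\|\operatorname{avg}X_i\|\le2\|\mathbb EX_1\|+\frac{8\log(2np)}n\,\mathbb E\max_i\|X_i\|.$$

*Proof.* The ranges of the $X_i$ span at most $np$ dimensions. For independent random signs $\epsilon_i$, the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) therefore gives
$$\mathbb E_\epsilon\Big\|\sum\epsilon_iX_i\Big\|\le\Big(2\log(2np)\Big\|\sum X_i^2\Big\|\Big)^{1/2}.$$
Let $s=\mathbb E\|\sum X_i\|$ and $b=\mathbb E\max_i\|X_i\|$. Symmetrization and Cauchy–Schwarz yield $s\le n\|\mathbb EX_1\|+2\sqrt{2bs\log(2np)}$. The last term is at most $s/2+4b\log(2np)$. ∎

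## C Separating the Weights from the Data

**Lemma 9** (*Two-stage sampling*). Fix $\rho\in(0,\frac12]$. There are a Markov kernel $T$ and, for each mean-field $Q$, a law $\nu_Q$ with the following properties.

1. If $U\sim\nu_Q$ and $\theta\sim T(U)$, then $\theta\sim Q$.
2. $\mathrm{KL}(\nu_Q,\nu_P)\le C\rho^{-4}\,\mathrm{KL}(Q,P)$.
3. For every Markov chain $U\to\theta\to Z$,
$$I(Z;U)\le4\rho\,I(Z;\theta)+C\rho\,\mathrm{KL}(Q,P).$$

*Proof.* We treat the coordinates independently. For a coordinate with law $q=\mathcal N(\mu,s^2)$, generate a pair $(u,v)$ by
$$g\sim\mathrm{Gamma}(\text{shape }3,\text{ scale }\rho),\qquad v=\min(s^2,1)\,e^{-g},\qquad u\mid v\sim\mathcal N(\mu,s^2-v).$$
Let $U_j$ be a list of $n_\rho=\lceil\rho^{-2}\rceil$ independent such pairs. The kernel $T$ selects one pair uniformly from the list and draws $\theta_j\sim\mathcal N(u,v)$. Given the selected $v$, the law of $\theta_j$ is $q$. This proves (1) and shows that $\theta_j$ is independent of $v$.

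*Proof of (2).* It suffices to bound the divergence of one pair by $C\rho^{-2}(\mu^2+r(s^2))$.

Put $b=(\log s^{-2})_+$, so that $-\log v=b+g$. Since $\mathbb Eg^{-1}=1/(2\rho)$ and $\mathbb Eg^{-2}=1/(2\rho^2)$, the divergence of $v$ from its law under $\nu_P$ is
$$2\,\mathbb E\Big[\frac bg-\log\Big(1+\frac bg\Big)\Big]\le\min\Big(\frac b\rho,\frac{b^2}{2\rho^2}\Big)\le C\rho^{-2}r(s^2).$$
The last step uses $r(e^{-b})\ge\min(b,b^2)/e$.

The conditional divergence of $u$ is
$$\frac12\Big[\frac{\mu^2}{1-v}+r(a)\Big],\qquad a=\frac{s^2-v}{1-v}.$$
Let $h=(1-e^{-g})^{-1}\le1+1/g$. Then $\mathbb Eh^2\le C\rho^{-2}$, $1-v\ge1/h$ and $s^2-v\ge s^2/h$. If $s^2\ge\frac12$, then
$$r(a)\le\frac{(a-1)^2}a\le\frac{h^2(s^2-1)^2}{s^2}\le Ch^2r(s^2).$$
If $s^2<\frac12$, then $r(a)\le\log(1/a)\le\log(h/s^2)\le Ch\,r(s^2)$. Taking expectations proves (2).

*Proof of (3).* Write $Z_j=(Z,\theta_{<j})$. Independence of the coordinates gives
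$$I(Z;U)=\sum_jI(Z,U_{<j};U_j)\le\sum_jI(Z_j;U_j),\qquad\sum_jI(Z_j;\theta_j)=I(Z;\theta).$$
Moreover, $U_j\to\theta_j\to Z_j$ is a Markov chain. There are two cases.

Suppose $s_j^2\le1+\rho$. Given the selected $v$, the variables $\theta_j$ and $u$ are jointly Gaussian with squared correlation $1-v/s_j^2\le g+\rho$. Gaussian strong data processing states that, for a jointly Gaussian pair $(u,\theta_j)$ with squared correlation $c$ and any chain $u\to\theta_j\to Z_j$,
$$I(Z_j;u)\le c\,I(Z_j;\theta_j).$$
This is the entropy decay of the Ornstein–Uhlenbeck semigroup, a consequence of the logarithmic Sobolev inequality (Gross, 1975). The selected index and the unselected pairs are independent of $(Z_j,\theta_j,u,v)$, and $v$ is independent of $(Z_j,\theta_j)$. Since $\mathbb Eg=3\rho$,
$$I(Z_j;U_j)\le I(Z_j;u\mid v)\le4\rho\,I(Z_j;\theta_j).$$

Suppose instead that $s_j^2>1+\rho$. The density of $\theta_j$ given $U_j$ is an average of $n_\rho$ i.i.d. densities with mean $q$. Bounding KL divergence by $\chi^2$ divergence,
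$$I(Z_j;U_j)\le I(\theta_j;U_j)\le\frac{\mathbb E\chi^2(\mathcal N(u,v),q)}{n_\rho}=\frac{\mathbb E[s_j^2/v]-1}{n_\rho}=\frac{s_j^2(1-\rho)^{-3}-1}{n_\rho}.$$
Here we used that a Gaussian pair with squared correlation $c$ has $\chi^2$-information $c/(1-c)$. The numerator is at most $C(s_j^2-1)\le Cr(s_j^2)/\rho$. Thus $I(Z_j;U_j)\le C\rho\,r(s_j^2)$.

Summing over $j$ proves (3). ∎

We now translate this lemma into a statement about covariances.

**Lemma 10** (*Conditional covariance*). Suppose $H=H_0\oplus H'$ is finite-dimensional, and let $\Psi=\mathsf P_{H'}\Phi$. There is a positive definite operator $\Sigma=\Sigma(U)$ on $H'$, defined without reference to $Q$, such that for every mean-field $Q$, every $x$ and every subspace $F\subseteq H'$,
$$\mathrm{Var}_Qf(x)\ge\mathbb E_{\nu_Q}\langle\Psi(x),\Sigma\Psi(x)\rangle-\rho k(x,x),\tag{8}$$
$$\mathbb E_{\nu_Q}\operatorname{tr}r(\Sigma_F)\le2\,\mathrm{KL}(Q,P)-|m_Q|^2+C\rho\log\tfrac1\rho\,\big(\mathrm{KL}(Q,P)+\dim F+\dim H_0+1\big).\tag{9}$$

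*Proof.* Write $f(x)=\langle\xi(\theta),\Phi(x)\rangle$, where $\xi$ is standard Gaussian in $H$ under $P$. Let
$$\tilde\xi=\sqrt{1-\rho}\,\xi+\sqrt\rho\,\xi^\circ,$$
where $\xi^\circ$ is an independent standard Gaussian. Let $\Gamma(U)\succeq\rho I$ be the covariance of $\tilde\xi$ when $\theta\sim T(U)$. It is finite almost surely by (4). Define $\Sigma$ as the Schur complement of its $H_0$ block, so that
$$\langle h,\Sigma h\rangle=\min_{h_0\in H_0}\langle h+h_0,\Gamma(h+h_0)\rangle.$$
The variance of $\langle\tilde\xi,\Phi(x)\rangle$ is $(1-\rho)\mathrm{Var}_Qf(x)+\rho k(x,x)$. The law of total variance now gives (8).

For (9), let $E=H_0+F+\operatorname{span}(m_Q)$ and $j=\dim E$. Comparing the law of $\tilde\xi_E$ given $\theta$ with $\mathcal N(0,I)$, and using (4),
$$I(\tilde\xi_E;\theta)\le\tfrac12\mathbb E_Q|\xi_E|^2+\tfrac j2\log\tfrac1\rho\le Cj\log\tfrac1\rho+2\,\mathrm{KL}(Q,P).$$
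By Lemma 9 and data processing,
$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\tilde\xi_E\mid U),\mathcal N(0,I)\big)&=I(\tilde\xi_E;U)+\mathrm{KL}\big(\mathrm{law}(\tilde\xi_E),\mathcal N(0,I)\big)\\&\le(1+C\rho)\,\mathrm{KL}(Q,P)+Cj\rho\log\tfrac1\rho.\end{aligned}$$
By (3) and Jensen's inequality, twice the left side is at least $(1-\rho)|m_Q|^2+\mathbb E\operatorname{tr}r(\Gamma_E)$. By (5), $\operatorname{tr}r(\Gamma_E)\ge\operatorname{tr}r(\Sigma_F)$. Together with $|m_Q|^2\le2\,\mathrm{KL}(Q,P)$, this proves (9). ∎

## D Integration by Parts in the Input

Let $\Psi:\mathbb R^D\to H'$ be $D^{-1/2}$-Lipschitz, with $H'$ finite-dimensional and $\int\Psi\,d\gamma=0$. Put $\Lambda'=\int\Psi\Psi^\top d\gamma$ and
$$G=\nabla\Psi,\qquad V(x)=\int_0^1\mathbb E_{z\sim\gamma}\,G\big(sx+\sqrt{1-s^2}\,z\big)\,ds,\qquad W=\nabla V.$$
We view $G(x)$ and $V(x)$ as maps $\mathbb R^D\to H'$, and $W(x)$ as a map $\mathbb R^{D\times D}\to H'$.

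**Lemma 11.** At almost every $x$, each of $GG^\top$, $VV^\top$ and $WW^\top$ has norm at most $1/D$ and trace at most $1$. Moreover,
$$\int GV^\top d\gamma=\int(VV^\top+WW^\top)\,d\gamma=\Lambda'.\tag{10}$$

*Proof.* For $G$ and $V$, the norm is at most $D^{-1/2}$ and the rank is at most $D$. For $w\in H'$, Gaussian integration by parts gives
$$W(x)^\top w=\int_0^1\frac s{\sqrt{1-s^2}}\,\mathbb E\Big[G\big(sx+\sqrt{1-s^2}\,z\big)^\top w\,z^\top\Big]ds.$$
The weight integrates to one, and Bessel's inequality gives $\|\mathbb E[a(z)z^\top]\|_{\mathrm F}^2\le\mathbb E|a(z)|^2$. So $WW^\top$ is dominated by an average of values of $GG^\top$, which proves the bounds.

Now let $e^{-\psi}$ be the density of the sum of a non-degenerate Gaussian and an independent vector with finite second moment. Write $V_w=V^\top w$, and define $\zeta(x)\in H'$ by
$$\langle w,\zeta\rangle=\nabla\psi\cdot V_w-\operatorname{div}V_w.$$
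Under this density,
$$\mathbb E\,\Psi\zeta^\top=\mathbb E\,GV^\top,\qquad\mathbb E\,\zeta\zeta^\top=\mathbb E\big[V\nabla^2\psi\,V^\top+WW^\top\big].\tag{11}$$
The first identity is one integration by parts. For the second, integrating by parts twice gives
$$\begin{aligned}\mathbb E\langle w,\zeta\rangle^2&=\mathbb E\big[V_w^\top\nabla^2\psi\,V_w+\nabla\psi\cdot(\nabla V_w)V_w-V_w\cdot\nabla\operatorname{div}V_w\big]\\&=\mathbb E\big[V_w^\top\nabla^2\psi\,V_w+\operatorname{tr}\big((\nabla V_w)^2\big)\big].\end{aligned}$$
The matrix $\nabla V_w$ is symmetric because $V_w$ is a gradient, so the last trace is $|W^\top w|^2$. To justify the computation, mollify $V$ and pass to the limit. This is valid because $V$ and $W$ are bounded and continuous, while $|\nabla\psi|^2$ and $\|\nabla^2\psi\|$ are integrable.

Finally, $V=\nabla(-\mathcal L)^{-1}\Psi$ by Mehler's formula, where $\mathcal L=\Delta-x\cdot\nabla$. Under $\gamma$ we therefore have $\zeta=\Psi$ and $\nabla^2\psi=I$, and (11) becomes (10). ∎

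**Lemma 12.** Let $x\sim\gamma$ be jointly distributed with $U$. Let $x^\eta$ be its perturbation by fresh noise, where $\eta\in(0,1)$, and let $e^{-\psi}$ be the density of $x^\eta$ given $U$. There is a matrix $0\preceq\mathsf B\preceq I$, depending on $(x^\eta,U)$, such that
$$\nabla^2\psi(x^\eta)\preceq I+\eta^{-2}\mathsf B,\qquad\mathbb E\operatorname{tr}\mathsf B\le2\sqrt{D\,I(x;U)}.$$

*Proof.* Let $\Gamma=\eta^{-2}\operatorname{Cov}(x\mid x^\eta,U)$. Differentiating the Gaussian convolution gives
$$\nabla^2\psi=I+\frac{1-\eta^2}{\eta^2}(I-\Gamma).$$
Take $\mathsf B=(I-\Gamma)_+$. Given $x^\eta$ alone, $x$ is Gaussian with covariance $\eta^2I$. Hence (3) gives
$$\tfrac14\mathbb E\|\mathsf B\|_{\mathrm F}^2\le\tfrac12\mathbb E\operatorname{tr}r(\Gamma)\le I(x;U\mid x^\eta)\le I(x;U).$$
Conclude with $\operatorname{tr}\mathsf B\le\sqrt D\|\mathsf B\|_{\mathrm F}$. ∎

## E Proof of Theorem 2

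Set $t=\delta^{1/60}$ and $\rho=t^{11}$. We may assume $t\le\frac12$, since the left side of (2) is nonnegative and $\mathcal F(\beta)\le K/2$. Note that $\rho\log(1/\rho)\le Ct^{10}$. Until Section E.5, let $\eta>0$.

### E.1 Reductions

Replace $Q$ by $P$ on the event $\mathrm{KL}(Q,P)>K/t^2$, which has probability at most $t^2$. This does not increase the second term on the left of (2). It increases $\mathcal V_\eta$ by at most $Ct$, by Cauchy–Schwarz and the bound $\int k(x,x)^2d\gamma\le C$, which follows from (1). We may thus assume $\mathrm{KL}(Q,P)\le K/t^2$ almost surely.

We may also assume $\dim H<\infty$. Indeed, projecting $\Phi$ onto $e_1,\dots,e_j$ gives an architecture for a kernel satisfying (1). By (4) and dominated convergence, every term of (2) converges as $j\to\infty$.

The operator $\mathcal E=\int\nabla\Phi\nabla\Phi^\top d\gamma$ has trace at most one. Let $H_0$ be spanned by $\int\Phi\,d\gamma$ and the leading $\lfloor t^2K\rfloor$ eigenvectors of $\mathcal E$. Put $H'=H_0^\perp$ and $\Psi=\mathsf P_{H'}\Phi$. Then Appendix D applies, and $\|\mathcal E_{H'}\|\le1/(t^2K)$. Eigenvalue interlacing and $\log(1+a)\le\sqrt a$ give
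$$\tfrac12\log\det(I+\beta\Lambda')\ge\mathcal F(\beta)-\tfrac12\sqrt{\beta\dim H_0}\ge\mathcal F(\beta)-tK-\sqrt K.\tag{12}$$

Split $H'=H_1\oplus H_2$, where $H_1$ is spanned by the leading $\lfloor K/t^9\rfloor$ eigenvectors of each of $\mathcal E_{H'}$ and $\Lambda'$. Both operators have norm at most $t^9/K$ when compressed to $H_2$. All these subspaces are deterministic.

Let $\mathcal X=(Q,(x_i),(z_i))$. Given $\mathcal X$, draw $U\sim\nu_Q$, and take $\Sigma=\Sigma(U)$ from Lemma 10. Define
$$\bar{\mathcal V}_\eta=\operatorname{avg}\mathbb E\langle\Psi(x_i^\eta),\Sigma\Psi(x_i^\eta)\rangle.$$
By (8), $\mathcal V_\eta\ge\bar{\mathcal V}_\eta-\rho$. By (9), every subspace $F\subseteq H'$ determined by $\mathcal X$ satisfies
$$\mathbb E[\operatorname{tr}r(\Sigma_F)\mid\mathcal X]\le2\,\mathrm{KL}(Q,P)-|m_Q|^2+Ct^{10}\big(K/t^2+\dim F\big).\tag{13}$$
Since the $x_i$ are independent,
$$\sum_iI(x_i;U)\le I(\mathcal X;U)\le\mathbb E\,\mathrm{KL}(\nu_Q,\nu_P)\le Ct^{-44}K.$$
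The matrices $\mathsf B_i$ supplied by Lemma 12 therefore satisfy
$$\operatorname{avg}\mathbb E\operatorname{tr}\mathsf B_i/D\le Ct^{-22}\sqrt{K/(nD)}\le Ct^8.\tag{14}$$

### E.2 The Cramér–Rao Bound

Write $\Sigma$ in blocks along $H_1\oplus H_2$, and set
$$A=\Sigma_{11}^{1/2},\qquad R=\Sigma_{21}A^{-1},\qquad S=\Sigma_{22}-RR^\top,\qquad\Omega=(I+\beta\Lambda')^{-1/2}.$$
For all $h,h'\in H'$, completing squares gives
$$\begin{aligned}\langle h,\Sigma h\rangle&=|Ah_1+R^\top h_2|^2+\langle h_2,Sh_2\rangle\\&\ge2\langle Ah_1+R^\top h_2,h_1'\rangle+2\langle h_2,Sh_2'\rangle-\langle h',(I\oplus S)h'\rangle.\end{aligned}$$
Take $h=\Psi(x_i^\eta)$ and $h'=\Omega\zeta_i(x_i^\eta)$, where $\zeta_i$ is defined as in Lemma 11 from the density of $x_i^\eta$ given $U$. The operators $A,R,S$ are functions of $U$, so we may apply (11) conditionally on $U$, followed by Lemma 12.

With $G,V,W$ evaluated at $x_i^\eta$, define
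$$J=\operatorname{avg}GV^\top\Omega,\qquad J'=\operatorname{avg}\Omega(VV^\top+WW^\top)\Omega,\qquad J''=\operatorname{avg}\Omega V\mathsf B_iV^\top\Omega.$$
We obtain
$$\begin{aligned}\bar{\mathcal V}_\eta\ge{}&\mathbb E\big[2\operatorname{tr}J-\operatorname{tr}J'+2\langle A-I,J_{11}\rangle\big]\\&+\mathbb E\big[2\langle R,J_{21}\rangle+\langle S-I,2J_{22}-J'_{22}\rangle-\eta^{-2}\langle I\oplus S,J''\rangle\big].\end{aligned}\tag{15}$$

### E.3 The Error Terms

We show that the second line of (15) is small. On $H_2$, define
$$\mathcal A=\operatorname{avg}\big[GG^\top+\Omega(VV^\top+WW^\top)\Omega\big]_{H_2}.$$
The summands are i.i.d. By Lemma 11, each has trace at most $3$, norm at most $3/D$ and rank at most $3D^2$. Their mean has norm at most $2t^9/K$, by (10) and the choice of $H_1$. Lemma 8 gives
$$\mathbb E\|\mathcal A\|\le C(t^9+\delta)/K\le Ct^9/K.$$

Work in an eigenbasis of $\mathcal A$, ordered by decreasing eigenvalue, and let $F_j$ be the span of the first $j$ vectors. These subspaces are determined by $\mathcal X$. Let $S=LL^\top$ be the Cholesky factorization in this basis.

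By (5) and (6), the first $j$ rows of $[R,\ L-I]$ have total squared norm at most $\operatorname{tr}r(\Sigma_{H_1\oplus F_j})$. By (13), its conditional expectation is at most $CK/t^2+Ct^{10}j$. Put
$$e^2=\|\mathcal A^{1/2}R\|_{\mathrm F}^2+\|\mathcal A^{1/2}(L-I)\|_{\mathrm F}^2.$$
Then (7) yields
$$\mathbb Ee^2\le CKt^{-2}\,\mathbb E\|\mathcal A\|+Ct^{10}\le Ct^7.\tag{16}$$

Write $L=I+(L-I)$. Cauchy–Schwarz, Lemma 11 and the definition of $\mathcal A$ give
$$|\langle R,J_{21}\rangle|\le e,\qquad|\langle S-I,2J_{22}-J'_{22}\rangle|\le C(e+e^2),$$
$$\langle I\oplus S,J''\rangle=\operatorname{avg}\big\|(I\oplus L)^\top\Omega V\mathsf B_i^{1/2}\big\|_{\mathrm F}^2\le2\operatorname{avg}\operatorname{tr}\mathsf B_i/D+2e^2.$$
By (14) and (16), the second line of (15) is at least $-C(t+\eta^{-2}t^7)$.

### E.4 The Main Term

By (10), $\mathbb EJ=\Lambda'\Omega$ and $\mathbb EJ'=\Lambda'\Omega^2$. Each summand of $J$ has squared Frobenius norm at most $1/D$, so
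$$\mathbb E\|J-\mathbb EJ\|_{\mathrm F}^2\le\frac1{nD}.$$
Also, $\mathbb E\|A-I\|_{\mathrm F}^2\le\mathbb E\operatorname{tr}r(\Sigma_{11})\le CK$ by (13). Replacing $J_{11}$ by its mean in (15) therefore costs at most $C\sqrt{K/(nD)}\le Ct$. With $\hat A=A\oplus I$, we have shown
$$\bar{\mathcal V}_\eta\ge\mathbb E\big[2\langle\hat A,\Lambda'\Omega\rangle-\operatorname{tr}\Lambda'\Omega^2\big]-C(t+\eta^{-2}t^7).\tag{17}$$
Applying (13) to $H_1$, whose dimension is at most $2K/t^9$, gives
$$\mathbb E\big[\mathrm{KL}(Q,P)-\tfrac12|m_Q|^2\big]\ge\tfrac12\mathbb E\operatorname{tr}r(\hat A^2)-CtK.\tag{18}$$

The function $X\mapsto\frac12\operatorname{tr}r(X^2)=\frac12\operatorname{tr}(X^2-I)-\log\det X$ is convex on positive definite matrices. Its gradient at $\Omega$ is $\Omega-\Omega^{-1}=-\beta\Lambda'\Omega$. Consequently,
$$\frac\beta2\big[2\langle\hat A,\Lambda'\Omega\rangle-\operatorname{tr}\Lambda'\Omega^2\big]+\frac12\operatorname{tr}r(\hat A^2)\ge\frac\beta2\operatorname{tr}\Lambda'\Omega^2+\frac12\operatorname{tr}r(\Omega^2)=\frac12\log\det(I+\beta\Lambda').$$
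Combining this with (12), (17) and (18), and using $\beta\le K$,
$$\frac\beta2\bar{\mathcal V}_\eta+\mathbb E\big[\mathrm{KL}(Q,P)-\tfrac12|m_Q|^2\big]\ge\mathcal F(\beta)-\sqrt K-CK(t+\eta^{-2}t^7).\tag{19}$$
This proves (2) for $\eta>0$.

### E.5 Removing the Perturbation

Take $\eta=t^3$, so that $\eta^{-2}t^7=t$. Let $d_i=\Psi(x_i)-\Psi(x_i^\eta)$ and $\mathcal D=\operatorname{avg}d_id_i^\top$. By (1) and Gaussian tail bounds,
$$\mathbb E\operatorname{tr}\mathcal D\le2\eta^2,\qquad\mathbb E\max_i|d_i|^2\le C\eta^2\log(2n).$$
Expanding $\Psi$ in Hermite polynomials and using $1-(1-\eta^2)^{q/2}\le q\eta^2$ gives $\mathbb Ed_id_i^\top\preceq2\eta^2\mathcal E_{H'}$. By Lemma 8,
$$\mathbb E\|\mathcal D\|\le C\eta^2\Big(\frac1{t^2K}+\frac{\log^2(2n)}n\Big).$$

Let $F_j$ now be the span of the leading $j$ eigenvectors of $\mathcal D$. The inequality $a\le2+2r(a)$ and (13) give $\mathbb E[\operatorname{tr}\Sigma_{F_j}\mid\mathcal X]\le Cj+CK/t^2$. By (7),
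$$\mathbb E\langle\Sigma,\mathcal D\rangle\le C\eta^2t^{-4}\kappa_0^2=Ct^2\kappa_0^2.$$
The triangle inequality yields $\bar{\mathcal V}_0^{1/2}\ge\bar{\mathcal V}_\eta^{1/2}-Ct\kappa_0$, and hence
$$\bar{\mathcal V}_0\ge\min(\bar{\mathcal V}_\eta,1)-Ct\kappa_0.$$
Since $\mathcal F(\beta)\le\beta/2$, inequality (19) remains true with $\min(\bar{\mathcal V}_\eta,1)$ in place of $\bar{\mathcal V}_\eta$. Together with $\mathcal V_0\ge\bar{\mathcal V}_0-\rho$, this proves (2) for $\eta=0$. ∎

## F Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* Let
$$\ell(m)=\frac12|m|^2+\frac1{2\sigma^2}\sum_i\big(y_i-\langle m,\Phi(x_i)\rangle\big)^2.$$
Its minimizer $m^*$ represents the exact posterior mean. In every architecture, the log marginal likelihood is
$$-\tfrac N2\log(2\pi\sigma^2)-\ell(m^*)-\tfrac12\log\det(I+k_X/\sigma^2).$$
Subtracting the ELBO gives
$$\begin{aligned}\mathrm{KL}(Q,\Pi)={}&\ell(m_Q)-\ell(m^*)-\tfrac12\log\det(I+k_X/\sigma^2)\\&+\Big[\frac1{2\sigma^2}\sum_i\mathrm{Var}_Qf(x_i)+\mathrm{KL}(Q,P)-\tfrac12|m_Q|^2\Big].\end{aligned}\tag{20}$$
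Put $\beta=N/\sigma^2$.

In the linear model, take mean $m^*$ and variances $s_j^2=(1+\beta\lambda_j)^{-1}$. The bracket has expectation $\frac12\sum_j(\beta\lambda_js_j^2+r(s_j^2))=\mathcal F(\beta)$. Hence $\mathbb E\,\mathrm{KL}(Q,\Pi)=\mathcal G$.

For the lower bound, replace $Q$ by $P$ whenever $\mathrm{ELBO}(Q)<\mathrm{ELBO}(P)$. This only decreases $\mathrm{KL}(Q,\Pi)$. Comparing the two ELBOs, as in Coker et al. (2022),
$$\mathrm{KL}(Q,P)\le\frac1{2\sigma^2}\sum_i\big(y_i^2+k(x_i,x_i)\big).$$
Apply Theorem 2 to the bracket in (20), with $n=N$, $\eta=0$ and $K=N(1+(B+1)/\sigma^2)$. Since $\ell(m_Q)\ge\ell(m^*)$, the bound follows. ∎

*Proof of Corollary 3.* Let $\tau(d)=\sum_{j>d}\lambda_j$. We first show that
$$\tau(\lfloor D^b\rfloor)\to\tau_b\quad\text{for non-integer }b>0.\tag{21}$$
The number $\sqrt{\tau(d)}$ is the smallest $L^2(\gamma)$ distance from $\Phi$ to a map with values in a $d$-dimensional subspace. Write $\hat x=x/|x|$. By (1), replacing $\Phi(x)$ by $\Phi(\sqrt D\hat x)$ changes this distance by at most $\sqrt{2/D}$. We may therefore use the kernel $\sum_qa_q\langle\hat x,\hat x'\rangle^q$.

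The terms with $q<b$ have total rank $o(D^b)$, which gives the upper bound in (21). For the lower bound, fix $q_0$. The kernel dominates
$$\sum_{b<q\le q_0}a_q\,q!\sum_{|S|=q}\hat x_S\hat x'_S,\qquad\hat x_S=\prod_{j\in S}\hat x_j.$$
The monomials $\hat x_S$ are orthogonal, with squared norm $(1+o(1))D^{-|S|}$. The eigenvalues of this smaller kernel are thus $O(D^{-\lceil b\rceil})$, and their sum tends to $\sum_{b<q\le q_0}a_q$. Deleting $D^b$ of them removes $o(1)$. Letting $q_0\to\infty$ proves (21).

Since $\log(1+a)\ge a-a^2/2$ and $\lambda_j\le1/j$, we have $2\mathcal F(\beta)/\beta\ge\tau(d)-\beta/(2d)$. Taking $d=\lfloor D^{b+\varepsilon}\rfloor$ with $\varepsilon$ small gives
$$\liminf2\mathcal F(\beta)/\beta\ge\tau_b\quad\text{if }\beta=D^{b+o(1)}\text{ and }b>0\text{ is not an integer}.\tag{22}$$

For part 1, choose a non-integer $b'\in(b,\alpha+1)$ with $\tau_{b'}=\tau_b$. Apply Theorem 2 with $\beta=K=D^{b'}$ and divide by $\beta/2$. The divergence and error terms vanish, and (22) applies.

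For the mean-field variance in part 2, do the same with $\eta=0$ and $b'=\alpha+\varepsilon$, where $\varepsilon\le1/100$. The error vanishes because
$$\kappa_0\delta^{1/60}=D^{\varepsilon/2-(1-\varepsilon)/60+o(1)}\to0.$$

For the remaining claims, let $d=\lfloor D^{\alpha-\varepsilon}\rfloor$ with $\varepsilon$ small. The matrix $k_X$ is the sum of a matrix of rank at most $d$ and a positive semidefinite matrix with expected trace $N\tau(d)$. For increasing concave $\varphi$ with $\varphi(0)=0$, the inequalities of Weyl and Jensen give
$$\mathbb E\operatorname{tr}\varphi(k_X)\le d\,\varphi(N)+N\varphi(\tau(d)).$$
With $\varphi(a)=\sigma^2a/(\sigma^2+a)$, the left side is the expected total posterior variance at the training inputs. With $\varphi(a)=\log(1+a/\sigma^2)$, it is the expected log-determinant in $\mathcal G$. Now apply (21) and (22). ∎

## G Proof of Proposition 4

**Coupling with an exact architecture.** Let $c_a$ denote clipping to $[-a,a]$, and regard $c_af^M$ and $c_af$ as random elements of $L^2(\gamma)$. By dominated convergence, the joint moments of their coefficients in an orthonormal basis converge, as do their expected squared norms. These variables are bounded, so the laws converge in the 2-Wasserstein distance.

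The corresponding couplings can be realized using one extra Gaussian weight as a source of randomness. Letting $a=a_M\to\infty$ slowly, we obtain architectures $\tilde f^M$ for $k$ such that
$$\|c_{a_M}f^M-\tilde f^M\|_{L^p(P\otimes\gamma)}\to0\quad\text{for every }p<\infty.\tag{23}$$
Extend $Q_M$ by leaving the extra weight at the prior.

**Changing the measure.** If $\mathrm{KL}(Q,P)\le K'$, all pairs $(\mu_j,s_j^2)$ lie in a compact set depending only on $K'$. For small $c=c(K')>0$, the quantity $\log\mathbb E_P(dQ_j/dP_j)^{1+c}$ is smooth on this set and vanishes to second order at $(0,1)$. It is therefore at most $C_{K'}(\mu_j^2+r(s_j^2))$. Summing over $j$ bounds $\|dQ/dP\|_{L^{1+c}(P)}$ in terms of $K'$.

Let $E_M=\{\mathrm{KL}(Q_M,P)\le K'\}$. By Hölder's inequality and (23),
$$\mathbb E\Big[1_{E_M}\,\mathbb E_{Q_M}\big(c_{a_M}f^M(x_i^\eta)-\tilde f^M(x_i^\eta)\big)^2\Big]\to0.\tag{24}$$

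**Conclusion.** In both claims, we may assume $\sup_M\mathbb E\,\mathrm{KL}(Q_M,P)<\infty$. For the first, this follows by comparison with $P$, as in Appendix F. Thus $\mathbb P(E_M^c)=O(1/K')$, uniformly in $M$.

Let $\tilde Q_M$ equal $Q_M$ on $E_M$ and $P$ otherwise. Clipping does not increase variances, $|c_ay-c_af|\le|y-f|$, and $c_{a_M}y_i\to y_i$ in $L^2$. By (4) and (24), replacing $(f^M,Q_M)$ with $(\tilde f^M,\tilde Q_M)$ therefore increases $\mathcal V_\eta$, and the expected negative ELBO, by at most $o(1)$ plus the contribution of $E_M^c$. That contribution tends to zero as $K'\to\infty$, uniformly in $M$, because $y_i^2$ and $k(x_i^\eta,x_i^\eta)$ are integrable. The replacement does not increase the divergence to $P$. This proves the variance claim and transfers the upper bound on the ELBO.

Finally, the Gaussian likelihood is bounded and continuous, so the marginal likelihoods converge for every dataset. Their logarithms are bounded above by a constant, and below by $\mathrm{ELBO}(P)$, whose magnitude is $O(\sum_i(1+y_i^2+|x_i|^2))$ uniformly in $M$. Their expectations therefore converge, which gives the claim for $\mathrm{KL}(Q_M,\Pi_M)$. ∎
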